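\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\tX}{\underline{\mathbf{X}}}
\newcommand{\tY}{\underline{\mathbf{Y}}}
\newcommand{\tT}{\underline{\mathbf{T}}}
\newcommand{\cp}[1]{[\![ #1 ]\!]}

\begin{document}

\title{Identifying a joint PMF from third-order marginals: a one-factor parametrization approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kargas and Sidiropoulos showed that a joint PMF with $F$ latent states can be identified from its third-order marginals. Their almost-sure guarantee reaches $F=(I_1-1)(I_2-1)$, where $I_1$ and $I_2$ are two of the alphabet sizes, and rests on a tensor uniqueness theorem proved by algebraic geometry. We give a short, self-contained proof. Once one factor matrix is held fixed, a single formula lists the bad choices of a second one, and it has fewer parameters than that matrix has entries. The argument needs only one factor to be random, and it respects the probability simplex constraints. We also clarify a size condition in the original statement, which is valid for the full joint PMF tensor but needs a correction for the marginals.
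\end{abstract}

\section{Introduction}
Suppose that we can estimate the distribution of any three of the discrete random variables $X_1,\ldots,X_N$, but not the distribution of all of them. This is typical of rating data, where each user scores only a few items. Kargas and Sidiropoulos~\cite{KS} proposed recovering the joint Probability Mass Function (PMF) in this situation through a low-rank Canonical Polyadic Decomposition (CPD). To establish identifiability, they stack the marginals of $(X_1,X_2,X_n)$, $n\geq3$, into one three-way tensor and invoke two uniqueness theorems from~\cite{Overview}. Other ways of stacking are studied in~\cite{KSF} and in~\cite{FUB}, where it is pointed out that generic uniqueness results need care under simplex constraints.

The first of the two theorems is a deterministic test based on compound matrices~\cite{JS,DL}, and it has a short proof. The difficulty lies in the second. It says that a generic $F$-term CPD of size $I\times J\times K$, with $I,J\geq3$ and $K\geq F$, is unique if $F\leq(I-1)(J-1)$. Versions of this bound are due to Strassen~\cite{Strassen} and to Chiantini and Ottaviani~\cite{CO}. It follows quickly from the generalized trisecant lemma for projective varieties~\cite[Prop.~2.6]{CC}, as discussed in~\cite{RSW}, but that lemma then carries all of the work. The closest earlier proof is that of Domanov and De Lathauwer~\cite[Cor.~1.7]{DD15}; see also~\cite{DD16}. They describe the bad factor matrices as a projection of a larger complex set, cover that set by rational charts, apply the fiber dimension theorem, and return to real matrices through the Zariski closure. Their method also treats $K<F$, which is not needed here.

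In this paper, we keep their idea of counting the parameters of the bad set, but we let only one factor vary. The equation that defines the bad set is linear in that factor, with a fixed coefficient matrix, so it can be solved in closed form. The count is then read off from the solution, Equation~\eqref{eq:key}, and no algebraic geometry is left. The conclusion is also somewhat stronger, since the other two factors only have to pass explicit rank tests. The remaining steps are known linear algebra, which we credit and prove in full.

\subsection{Notation}
We write $\mathbf{x}$, $\mathbf{X}$ and $\tX$ for vectors, matrices and tensors, all real. The symbols $\circ$ and $\odot$ stand for the outer and Khatri-Rao products, and $\D(\dv)$ is the diagonal matrix with diagonal $\dv$. The $f$-th column of $\A$ is $\mathbf{a}_f$, and $\A_S$ consists of the columns indexed by $S$. The compound matrix $\M(\A)$ lists the $2\times2$ minors of $\A$, with one row for each pair of rows and one column for each pair of columns. A matrix is \emph{stochastic} if each of its columns is a PMF.

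\section{Uniqueness and Genericity Preliminaries}
For a vector $\lam\in\mathbb{R}^F$ and matrices $\A_n\in\mathbb{R}^{I_n\times F}$, let
\begin{equation*}
\cp{\lam,\A_1,\ldots,\A_N}=\sum_{f=1}^F\lam(f)\,\A_1(:,f)\circ\cdots\circ\A_N(:,f).
\end{equation*}
We call this decomposition \emph{essentially unique} if its $F$ terms are nonzero and every expression of the same tensor as a sum of at most $F$ rank-one tensors consists of these $F$ terms, in some order. In particular, the tensor then has rank $F$. The competing terms need not be non-negative.

``Almost every'' refers to Lebesgue measure on the parameter set, which is a product of simplices for stochastic parameters and a Euclidean space for unconstrained ones. Such statements hold almost surely under any distribution that has a density on that set. We use two elementary facts.

\emph{Fact 1.} A matrix whose entries are polynomials in the parameters has full column rank almost everywhere if it does so at one point. Indeed, one of its maximal minors is then a nonzero polynomial, and its zero set has measure zero.

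\emph{Fact 2.} If $p<q$, the image of a smooth map from an open subset of $\mathbb{R}^p$ to $\mathbb{R}^q$ has measure zero. Indeed, the domain is a countable union of cubes on which the map is Lipschitz. Cutting one of them into $m^p$ equal cubes covers its image by balls of total volume $O(m^{p-q})$, which tends to zero.

\section{Latent Variable Models and Their Marginals}
Let $N\geq3$, and let $X_n$ take values in $\{1,\ldots,I_n\}$. Assume that the $X_n$ are independent given a latent variable $H$ with $F$ states. With $\lam(f)=\mathbb{P}(H=f)$ and $\A_n(i,f)=\mathbb{P}(X_n=i\mid H=f)$, the joint PMF is
\begin{equation}
\tX=\cp{\lam,\A_1,\ldots,\A_N}.
\label{eq:joint}
\end{equation}
Since every $\A_n$ is stochastic, the marginal of $(X_1,X_2,X_n)$ is $\tX_{12n}=\cp{\lam,\A_1,\A_2,\A_n}$. Following~\cite{KS}, we concatenate these marginals along the third mode and obtain
\begin{equation}
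\tY=\cp{\lam,\A_1,\A_2,\A_{3:N}},\qquad
\A_{3:N}=\begin{bmatrix}\A_3\\ \vdots\\ \A_N\end{bmatrix}.
\label{eq:stack}
\end{equation}

If~\eqref{eq:stack} is essentially unique, the model is \emph{identifiable} from these marginals: any model with at most $F$ states and the same $\tX_{123},\ldots,\tX_{12N}$ has the same parameters up to a relabeling of the states, and hence the same joint PMF. To see this, note that such a model also decomposes $\tY$, so it has the same rank-one terms. The block of the $f$-th term that belongs to $X_n$ has total mass $\lam(f)>0$. After division by this mass, its three one-way marginals are $\A_1(:,f)$, $\A_2(:,f)$ and $\A_n(:,f)$.

\section{Problem Statement}
The question is therefore when these decompositions are essentially unique. The answer of~\cite[Sec.~IV]{KS} takes the following form.

\begin{theorem}\label{thm:main}
(a) Decomposition~\eqref{eq:stack} is essentially unique, and the model is identifiable, if $\rank(\A_{3:N})=F$ and
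\begin{equation}
\rank\big(\M(\A_1)\odot\M(\A_2\D(\lam))\big)=\tbinom{F}{2}.
\label{eq:compound}
\end{equation}
(b) Let $\min(I_1,I_2)\geq3$ and $F\leq(I_1-1)(I_2-1)$. The following hold for almost every choice of the parameters.
\begin{itemize}
\item[(i)] If $F\leq1+\sum_{n=3}^N(I_n-1)$, then~\eqref{eq:stack} is essentially unique and the model is identifiable.
\item[(ii)] If $F\leq\prod_{n=3}^N I_n$, then~\eqref{eq:joint} is essentially unique.
\item[(iii)] If $F\leq\sum_{n=3}^N I_n$ and the parameters are unconstrained, then~\eqref{eq:stack} is essentially unique.
\end{itemize}
\end{theorem}

Part (a) is as in~\cite{KS}. The almost-sure claim is printed there with the size condition $F\leq\prod_{n=3}^N I_n$. Read as a claim about the full tensor, it is (ii). Read as a claim about the marginals, it is false, as we show in Section~\ref{sec:examples}. The theorem quoted in~\cite{KS} gives (iii) when applied to $\tY$. For a PMF, however, the rows of every block of $\A_{3:N}$ add up to $\mathbf{1}^T$, so $\rank(\A_{3:N})\leq1+\sum_{n=3}^N(I_n-1)$. Thus (i) covers the whole range in which the stacked factor can have full column rank. One proof gives all three versions.

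\section{Identifiability Based on Fixing One Factor}
We work with the following condition of Jiang and Sidiropoulos~\cite{JS} on $\A\in\mathbb{R}^{I\times F}$ and $\B\in\mathbb{R}^{J\times F}$:
\begin{equation}
\begin{gathered}
\rank\big(\A\D(\dv)\B^T\big)\leq1\\
\Longrightarrow\quad \dv\text{ has at most one nonzero entry.}
\end{gathered}
\tag{U}
\end{equation}
Informally, (U) says that no signed reweighting of two or more latent states makes $X_1$ and $X_2$ independent. Independence imposes $(I-1)(J-1)$ equations, while the weights have $F-1$ degrees of freedom. This suggests the bound $F\leq(I-1)(J-1)$, which we now prove.

\begin{lemma}\label{lem:key}
Let $J\geq3$ and $F\leq(I-1)(J-1)$. Fix a matrix $\A$ in which every $\min(I,F)$ columns are linearly independent. Then (U) holds for almost every $\B\in\mathbb{R}^{J\times F}$, and for almost every stochastic $\B$.
\end{lemma}

\begin{proof}
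Fix a set $S$ of $k\geq2$ column indices, and let $r=\min(I,k)$ be the rank of $\A_S$. Then
\begin{equation}
k\leq(r-1)(J-1).
\label{eq:count}
\end{equation}
This follows from $k\leq F$ if $r=I$, and from $k\leq2(k-1)$ if $r=k$. Choose an invertible $k\times k$ matrix $\mathbf{P}$ such that $\A_S\mathbf{P}=[\,\mathbf{Q}\;\;\mathbf{0}\,]$, where $\mathbf{Q}$ has $r$ independent columns.

Suppose that $\B$ violates (U) through a vector $\dv$ with support $S$. Scale $\dv$ so that the vector $\dv_S$ of its nonzero entries starts with a one. The matrix
\begin{equation*}
\A\D(\dv)\B^T=[\,\mathbf{Q}\;\;\mathbf{0}\,]\;\mathbf{P}^{-1}\D(\dv_S)\B_S^T
\end{equation*}
has rank at most one. Hence the first $r$ rows of $\mathbf{P}^{-1}\D(\dv_S)\B_S^T$ can be written as $\mathbf{x}\mathbf{y}^T$, where $\mathbf{y}\in\mathbb{R}^J$ and some entry of $\mathbf{x}\in\mathbb{R}^r$ equals one. Calling the other $k-r$ rows $\mathbf{Z}$, we get
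\begin{equation}
\boxed{\;\B_S^T=\D(\dv_S)^{-1}\,\mathbf{P}
\begin{bmatrix}\mathbf{x}\mathbf{y}^T\\ \mathbf{Z}\end{bmatrix}.\;}
\label{eq:key}
\end{equation}
The matrix $\mathbf{P}$ does not depend on $\B$. For each position of the unit entry of $\mathbf{x}$, the right-hand side is therefore a smooth function of the free entries of $\dv_S$, $\mathbf{x}$, $\mathbf{y}$ and $\mathbf{Z}$. By~\eqref{eq:count}, their number is
\begin{multline*}
(k-1)+(r-1)+J+(k-r)J\\
=kJ-1+k-(r-1)(J-1)<kJ.
\end{multline*}
By Fact~2, $\B_S$ lies in a fixed set of measure zero in $\mathbb{R}^{J\times k}$, so $\B$ lies in one in $\mathbb{R}^{J\times F}$. There are finitely many sets $S$, and the first claim follows.

For the second, draw a stochastic $\B$ uniformly, and multiply its columns by independent numbers drawn uniformly from $[1,2]$. The result has a density on $\mathbb{R}^{J\times F}$, so it satisfies (U) almost surely. Rescaling columns does not affect (U), because the scales can be absorbed in $\dv$.
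\end{proof}

The passage from (U) to uniqueness is known~\cite{JS,DL}. We give the usual argument through the span of the slabs.

\begin{lemma}\label{lem:slabs}
Suppose that $\A$ and $\B$ satisfy (U) and have no zero columns, $\lam$ has no zero entries, and $\Cm$ has full column rank. Then $\tT=\cp{\lam,\A,\B,\Cm}$ is essentially unique.
\end{lemma}

\begin{proof}
Absorb $\lam$ in $\Cm$. The nonzero matrices $\E_f=\mathbf{a}_f\mathbf{b}_f^T$ are linearly independent by (U), so they span a space $W$ of dimension $F$. The slabs $\tT(:,:,\ell)=\sum_f\Cm(\ell,f)\E_f$ also span $W$, because $\Cm$ has a left inverse.

Let $\tT=\sum_{g=1}^G\mathbf{u}_g\circ\mathbf{v}_g\circ\mathbf{w}_g$ with $G\leq F$. The span of the matrices $\mathbf{u}_g\mathbf{v}_g^T$ contains every slab, so $G=F$ and these matrices form a basis of $W$. By (U), each is a multiple of some $\E_f$, with different $f$ for different $g$. After reordering and rescaling, $\tT=\sum_f\E_f\circ\mathbf{w}_f$. Independence of the $\E_f$ gives $\mathbf{w}_f=\mathbf{c}_f$.
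\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) This is the standard compound matrix argument~\cite{JS,DL,DD13}. The case $F=1$ is trivial, so let $F\geq2$ and put $\B=\A_2\D(\lam)$. By~\eqref{eq:compound}, neither $\A_1$ nor $\B$ has a zero column. Let $\widehat{\dv}$ list the products $\dv(f)\dv(g)$, $f<g$. The Cauchy-Binet formula gives
\begin{equation*}
\M\big(\A_1\D(\dv)\B^T\big)=\M(\A_1)\,\D(\widehat{\dv})\,\M(\B)^T,
\end{equation*}
and the entries on the right are those of $(\M(\A_1)\odot\M(\B))\widehat{\dv}$. If $\A_1\D(\dv)\B^T$ has rank at most one, they all vanish, so $\widehat{\dv}=\mathbf{0}$ by~\eqref{eq:compound}. Thus (U) holds, and Lemma~\ref{lem:slabs} applies to $\tY=\cp{\mathbf{1},\A_1,\B,\A_{3:N}}$.

(b) Any $\min(I_1,F)$ columns of $\A_1$ can be set to distinct unit vectors, so by Fact~1 they are independent almost everywhere. By Lemma~\ref{lem:key} and Fubini's theorem, almost every pair $(\A_1,\A_2)$ satisfies (U).\footnote{The pairs violating (U) form a Borel set, being the projection of a $\sigma$-compact set of triples $(\A_1,\A_2,\dv)$.} Also, almost surely no parameter is zero. To apply Lemma~\ref{lem:slabs}, it remains by Fact~1 to find one parameter value at which the third factor has full column rank. Say that state $f$ \emph{produces} the outcome $(i_3,\ldots,i_N)$ if $\A_n(:,f)$ is the $i_n$-th unit vector for every $n\geq3$.

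For (i), let the states produce distinct outcomes that differ from $(1,\ldots,1)$ in at most one position. There are $1+\sum_{n=3}^N(I_n-1)$ such outcomes. Each one other than $(1,\ldots,1)$ gives a column of $\A_{3:N}$ with a one in a row where all other columns vanish. The column for $(1,\ldots,1)$ is nonzero, so the columns are independent.

For (ii), merge modes $3,\ldots,N$ of $\tX$, so that the third factor is $\A_N\odot\cdots\odot\A_3$. If the states produce distinct outcomes, its columns are distinct unit vectors. Rank-one terms stay rank-one under merging, so uniqueness for the merged tensor implies uniqueness of~\eqref{eq:joint}.

For (iii), $\A_{3:N}$ is an arbitrary matrix with at least $F$ rows, and we take its columns to be distinct unit vectors.
\end{proof}

\section{Examples}\label{sec:examples}
In this section, we show that the product condition does not suffice for the marginals. The proof of Theorem~\ref{thm:main} does not depend on these examples.

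The model has $p=F-1+F\sum_{n=1}^N(I_n-1)$ free parameters. A family of marginals is determined by the numbers $\mathbb{P}(X_n=i_n,\ n\in R)$, where $R$ is a nonempty subset of an observed triple and $i_n<I_n$ for all $n\in R$. Suppose that there are $q<p$ such numbers. They are polynomials in the parameters, so their Jacobian attains its largest rank, which is at most $q$, on an open set of full measure. By the constant rank theorem, the level set through any point of this set contains a curve. Almost every model then shares its marginals with infinitely many others, and only finitely many of these are relabelings.

\subsection{Stacked Marginals}
Take alphabet sizes $(3,3,2,2)$ and $F=4$, so that
\begin{equation*}
F=(I_1-1)(I_2-1)=I_3I_4=I_3+I_4.
\end{equation*}
Here $p=27$. The marginals $\tX_{123}$ and $\tX_{124}$ contribute $17$ numbers each, of which $8$ are shared, so $q=26$. Hence~\eqref{eq:stack} is almost surely not essentially unique. The bound in (i) thus cannot be replaced by either the product or the sum of $I_3,\ldots,I_N$.

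\subsection{All Third-Order Marginals}
Take alphabet sizes $(5,5,2,2,2,2)$ and $F=16$, so that $F=(I_1-1)(I_2-1)=I_3I_4I_5I_6$. Here $p=207$. If every triple is observed, the sets $R$ of sizes one, two and three give $q=12+54+116=182$. The parameters are therefore almost surely not determined by the third-order marginals. Neither is the joint PMF, since by (ii) it determines the parameters almost surely.

\section{Conclusion}
We gave an elementary proof of the identifiability guarantees of~\cite{KS}, with the size condition for the marginals corrected. The one step that relied on algebraic geometry is replaced by the explicit solution~\eqref{eq:key} of a linear equation. The proof reaches the full bound $F\leq(I_1-1)(I_2-1)$, and it shows that only $\A_2$ has to be generic once $\lam$ is positive and the other factors satisfy the rank conditions of Lemmas~\ref{lem:key} and~\ref{lem:slabs}.

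\end{document}
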